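# Tree Embeddings for All-Pairs Survivable Network Design with Bounded Edge-Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

In survivable network design, we are given an undirected graph with edge costs, and must buy a cheap subgraph in which prescribed pairs of vertices have prescribed numbers of edge-disjoint paths. When one path per pair is enough, the graph can be replaced by a tree. Can a tree also stand in for the graph when pairs ask for up to $k$ paths, and share no common root?

We show that it can, for every fixed $k$. Given a graph with costs between $1$ and $\mathrm{poly}(n)$, we construct one tree in which *every* subgraph is simulated by a subtree. The simulation keeps *all* pairwise edge-connectivities up to $k$, and raises the cost by a factor of $(\log n)^{O(k)}$.

We derive three consequences, for fixed $k$ and arbitrary nonnegative costs. First, each pair can be given in advance a poly-logarithmic menu of ways to connect it, so that every instance has a poly-logarithmic approximation drawn from the menus. Menus of constant size do not suffice. Second, we give a poly-logarithmic approximation for set connectivity when the disjoint paths must join a single pair of representatives. Third, we give an $\tilde O(\sqrt Q)$-approximation for satisfying a quota of $Q$ demands.

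## 1 Introduction

Tree embeddings [2, 13] give a uniform way to design singly-connected networks: one solves the problem on a tree and maps the answer back. Survivable networks have lacked such a tool. When the demand pairs are specified, Jain's algorithm [22] gives a 2-approximation. However, it does not tell us which pairs to serve when there is a choice, or how to prepare for demands that are not yet known.

Gupta, Krishnaswamy and Ravi [18] showed that tree embeddings remain useful for two-edge-connectivity. They embed the input into a *backboned graph*, which has a low-stretch spanning tree but also retains all the other edges. For each of several problems, they then choose tree edges and cover them by fundamental cycles. Their work suggests a broader question. *Is there an actual tree that captures the cost of all edge-connectivity requirements up to $k$, between all pairs at once?*

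There are two obstacles. The first is that the tree must offer choices. Already for $k=2$, fixing one solution per pair can lose a factor of $\Omega(\sqrt n)$ (Section 5.1). The second appears at $k=3$. For $k\le2$, a subgraph splits into edge-disjoint $k$-edge-connected components, which can be paid for separately. But consider a long even ring in which every other edge is doubled. The ends of each doubled edge form their own 3-edge-connected class, and every class needs the entire ring.

We answer the question for every fixed $k$. The nodes of our tree carry bundles of graph edges, and some nodes are *junctions*, each with a rank $j\le k$. Buying the root paths of two leaves of a rank-$j$ junction gives $j$ edge-disjoint paths between the corresponding vertices. Each vertex is *at home* at only $O(\log n)^k$ junctions. In Section 4 we prove that, for costs between $1$ and $\mathrm{poly}(n)$, every subgraph $H$ has a subtree of cost $(\log n)^{O(k)}c(H)$ that provides all its pairwise connectivities up to $k$ at home junctions.

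The key step is the Decomposition Lemma of Section 2. Suppose some vertices are $w$-edge-connected to a center. Then their $(w+1)$-edge-connected classes *can* be paid for separately, provided that each class is given $w$ edge-disjoint paths to the center for free. Any such paths in the subgraph will do. Hence we may take them from a hierarchy that was built before $H$ was known (Section 3), and recurse on $w$.

The applications hold for fixed $k$ and arbitrary nonnegative costs. In Section 5 we show that survivable network design is *semi-oblivious*. Each demand receives a menu of $O(\log n)^{k+1}$ solutions, computed from the graph alone. Every set of demands can be served from the menus, even online, within a factor $(\log n)^{O(k)}$ of its optimum. We also show that a poly-logarithmic ratio requires menus of size $\Omega(\log n/\log\log n)$.

In Section 6 we consider the all-pairs version of the group Steiner problem of [18]. We are given $q$ pairs of sets, and for each we must join some vertex of one set to some vertex of the other by a prescribed number, at most $k$, of edge-disjoint paths. We give a $(\log n)^{O(k)}\log q$-approximation. Finally, Section 7 gives a $\sqrt Q(\log n)^{O(k)}$-approximation for satisfying any $Q$ demands from a given list.

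We have not optimized the exponents. Our results do not cover vertex connectivity, and we do not know whether the distortion can be made polynomial in $k$ and $\log n$.

### 1.1 Related Work

**1.1.1 Embeddings.** For $k=1$, trees with several copies of each vertex appear in [3, 19], and routing through junctions appears in [6, 7]. For larger $k$, the closest works are those on backboned graphs [17, 18], and those that round a linear program on Räcke's trees [30, 5, 9]. In the former the target is not a tree. In the latter the trees depend on a fractional solution of the instance at hand.

**1.1.2 Oblivious and online design.** For $k=1$, a single fixed solution per demand gives a poly-logarithmic ratio [23, 16]. Sparse menus have been studied for congestion minimization [31]. A randomized poly-logarithmic online algorithm for bounded edge-connectivity is given in [17]. It does not confine a pair to a short list fixed in advance.

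**1.1.3 Group and set connectivity.** The singly-connected problems have poly-logarithmic approximations [14, 6, 21]. Rooted two-connected versions were studied in [18, 24]. Chen et al. [9], following [5], handle all $k$ when the paths may end at different vertices of a set. For a single representative and $k\ge3$, Chalermsook et al. [4] report that no nontrivial approximation is known in general graphs, even in the rooted case. They solve the rooted case in graphs of bounded treewidth.

**1.1.4 Quota problems.** For $k=1$, connecting $Q$ of the given pairs can be approximated within $O(\sqrt Q)$ [15], and within $n^{0.3+\varepsilon}$ [11].

**1.1.5 Techniques.** Section 3 adapts the random shifts of Miller, Peng and Xu [29] from shortest paths to minimum-cost flows. As in Ramsey partitions [27], it keeps the vertices that behave well at all scales. Our Packing Lemma is an edge analogue of the lower bounds of [12, 8]. Describing a flow by its values on a small cut, as we do in Section 2.2, is familiar from mimicking networks [20].

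## 2 Junction Embeddings

Let $G=(V,E)$ be an undirected multigraph on $n\ge2$ vertices with rational costs $c\ge0$. We identify subgraphs with edge sets. We write $\delta_H(X)$ for the edges of $H$ leaving $X$, and $\lambda_H(s,t)$ for the maximum number of edge-disjoint $s$-$t$ paths in $H$, with $\lambda_H(s,s)=\infty$. The relation $\lambda_H\ge j$ is an equivalence relation. We use the standard inequalities

$$|\delta_H(X)|+|\delta_H(Y)|\ \ge\ |\delta_H(X\cap Y)|+|\delta_H(X\cup Y)|,\tag{2.1}$$

$$|\delta_H(X)|+|\delta_H(Y)|\ \ge\ |\delta_H(X\setminus Y)|+|\delta_H(Y\setminus X)|.\tag{2.2}$$

### 2.1 Junctions and Distortion

DEFINITION 2.1. *A* junction embedding *of order $k$ is a rooted tree $\mathcal T$ in which each node carries a subset of $E$, called its* bundle. *The cost of a node is the cost of its bundle. Some nodes are* junctions. *A junction $J$ has a rank $j\in\{1,\dots,k\}$, a center $r\in V$, and a set of vertices that are* at home *at $J$. For some vertices $v$, it also has a leaf $J[v]$ below it. The bundles on the root path of $J[v]$ must together contain $j$ edge-disjoint $v$-$r$ paths.*

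Subtrees contain the root unless we say otherwise. The union of the bundles of a subtree costs at most as much as the subtree. If the subtree contains $J[s]$ and $J[t]$ for a rank-$j$ junction $J$, then this union has $j$ edge-disjoint $s$-$t$ paths. Distortion measures the converse direction.

DEFINITION 2.2. *The embedding has* distortion *$\alpha$ if every $H\subseteq E$ has a subtree $\mathcal T_H$ of cost at most $\alpha\,c(H)$ with the following property. Whenever $s\ne t$ and $1\le j\le\min(k,\lambda_H(s,t))$, the subtree contains $J[s]$ and $J[t]$ for some rank-$j$ junction $J$ at which $s$ is at home.*

### 2.2 A Decomposition Lemma for Connectivity Classes

Fix a center $r$ and an integer $w\ge1$. A *$w$-flow from $v$* is a set of $w$ edge-disjoint paths directed from $v$ to $r$. We say that $v$ is *linked to $U$ in $H$* if $|\delta_H(X)|\ge w$ for every set $X$ that contains $v$ and avoids $U\cup\{r\}$. Equivalently, $H$ has $w$ edge-disjoint, possibly trivial, paths from $v$ to $U\cup\{r\}$. If $v$ is linked to $U$, and each vertex of $U$ is linked to $U'$, then $v$ is linked to $U'$.

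LEMMA 2.1. (DECOMPOSITION LEMMA) *Suppose $\lambda_H(v,r)\ge w$ for all $v\in S$. Let $S_1,S_2,\dots$ be the classes of $S$ under the relation $\lambda_H\ge w+1$. There are subgraphs $H_a\subseteq H$ and vertex sets $W_a$, with $|W_a|\le2w$, such that:*

*(i) every edge lies in $O(3^w\log n)$ of the subgraphs $H_a$;*

*(ii) every vertex of $S_a$ is linked to $W_a$ in $H_a$;*

*(iii) for every $w$-flow $F\subseteq H$ from a vertex of $S_a$, and all $s,t\in S_a$, we have $\lambda_{H_a\cup F}(s,t)=\lambda_H(s,t)$.*

*Proof.* At most one class has connectivity greater than $w$ to $r$. For that class we take $H_a=H$ and $W_a=\emptyset$. We now consider only the others.

*A laminar family.* Every set that meets $S$ and avoids $r$ has at least $w$ edges of $H$ leaving it. Call such a set *tight* if it has exactly $w$. A tight set cannot split a class. By (2.1), there is a unique minimal tight set $X_a\supseteq S_a$.

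If $S_a\subseteq X_b$, then $X_a\subseteq X_b$. If neither of $X_a,X_b$ contains the other's class, then (2.2) and minimality show that they are disjoint. Also, $X_a\ne X_b$ for $a\ne b$, because some tight set contains exactly one of the two classes. Thus the sets $X_a$ form a laminar family, and $S_a$ avoids every $X_b\subsetneq X_a$.

*Choosing the subgraphs.* Let $L=3^w+1$. We process the classes in rounds. Consider the inclusion forest on the sets of the $p$ unprocessed classes. A *piece* is one of the following:

- a leaf $X$, with *region* $R=X$;
- a path $X_1\supset\dots\supset X_L$ of nodes that have one child each, with region $R=X_1\setminus X_{L+1}$, where $X_{L+1}$ is the child of $X_L$.

Suppose there are $b$ leaves. Then fewer than $2b$ nodes are leaves or have several children, and the other nodes form fewer than $2b$ maximal paths. Cut these paths into $b'$ pieces in total, leaving fewer than $L$ nodes on each path. Then $p\le L(2b+b')$, so there are at least $p/(2L)$ pieces. Their regions are disjoint.

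We process one class $S_a$ from each piece, chosen below. Let $H_a$ consist of the edges of $H$ with an end in the region $R$, and let $W_a$ consist of the outer ends of the edges in $\delta_H(R)$. There are $O(L\log n)$ rounds, and an edge is used at most twice per round, so (i) holds. Since $S_a\subseteq R$, $r\notin R$ and $|\delta_H(R)|\le2w$, so does (ii).

*Hubs.* Call a set $A$ a *hub* of $H'\subseteq H$ if, for some $z\in A$, there are edge-disjoint paths of $H'$ inside $A$ joining $z$ to the inner ends of the edges of $\delta_H(A)$, with one path for each edge.

Given any cut, moving all of a hub to the side of $z$ does not increase the size of the cut in $H'$. Indeed, a newly cut edge lies in $\delta_H(A)$, and its inner end was separated from $z$. Its path therefore contained a cut edge, which is now uncut.

Hence, to prove (iii), it suffices to find disjoint hubs of $H_a\cup F$ that avoid $S_a$, such that every edge of $H\setminus(H_a\cup F)$ lies inside one of them.

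Each path of $F$ crosses $\delta_H(X_a)$ exactly once. So $F$ contains $\delta_H(X_a)$, and $V\setminus X_a$ is a hub with $z=r$. This settles the case of a leaf.

*Path pieces.* Number the classes of the piece $S_1,\dots,S_L$, in agreement with their sets. The *pattern* of a $w$-flow records, for each edge of $\delta_H(X_{L+1})$, whether the flow uses it and in which direction. There are at most $3^w$ patterns.

Let $\Phi_i$ be the set of patterns of $w$-flows in $H$ from vertices of $S_i$. Since $L>3^w$, there is an index $a$ with $\Phi_a\subseteq\Phi_{a+1}\cup\dots\cup\Phi_L$. This is the class that we process.

Let $F$ be a $w$-flow from $S_a$. Choose a $w$-flow $F'\subseteq H$ with the same pattern, from a vertex $z\in S_i$ with $i>a$. Use $F$ on the edges inside $X_{L+1}$, and $F'$ on all other edges. Neither source nor $r$ lies in $X_{L+1}$, so the result is a unit-capacity flow of value $w$ from $z$ to $r$.

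This flow contains $w$ edge-disjoint paths, each crossing $\delta_H(X_i)$ exactly once. Their edges inside $X_i$ either touch $R$ or belong to $F$. Thus $X_i$ is a second hub of $H_a\cup F$, and it avoids $S_a$. An edge of $H$ that lies inside neither hub either touches $X_a\setminus X_i\subseteq R$, or belongs to $\delta_H(X_a)\subseteq F$. This proves (iii). ∎

## 3 Connecting to a Single Center

In this section we build the hierarchy that supplies the flows $F$ for Lemma 2.1. Fix $r$ and $w$, and let $K=\{v:\lambda_G(v,r)\ge w\}$. Let $h$ be an integer with $n\le2^h$ and $c(E)<2^h$. Write $d(v,U)$ for the least cost of a subgraph in which $v$ is linked to $U$. This is the value of a minimum-cost flow problem.

We use two facts, whose proofs are in Appendix A. Both hold in any multigraph with nonnegative costs.

LEMMA 3.1. (TRIANGLE INEQUALITY) *If $d(v,\emptyset)<\infty$ and $A\ne\emptyset$, then $d(v,\emptyset)\le d(v,A)+\max_{a\in A}d(a,\emptyset)$.*

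LEMMA 3.2. (PACKING LEMMA) *Suppose that every vertex of $Y\subseteq V\setminus\{r\}$ is linked to $W$ in $H$. Then all but at most $|W|$ vertices $v\in Y$ are linked to $Y-v$ in $H$. Moreover, for $\ell>0$, at most $|W|+2c(H)/\ell$ vertices $v\in Y$ have $d(v,Y-v)>\ell$.*

### 3.1 Building the Hierarchy

The construction has three stages. At each scale, we add shortcuts to $r$ with random prices, and label every vertex by the shortcuts it needs. We then cluster the vertices by their labels. Finally, we choose a few portals in each cluster. Put

$$\eta=\frac1{4w(h+1)},\qquad \Lambda=\left\lceil\frac{\ln(4n(h+1))}{\eta}\right\rceil,\qquad \varepsilon_i=\frac{2^i}{\Lambda}.$$

**Stage I. Labels:** For each scale $i=0,\dots,h$ and each $u\ne r$, independently draw $\xi_u\in\{0,\dots,\Lambda\}$ with $\Pr[\xi_u\ge x]=(1-\eta)^x$ for $0\le x\le\Lambda$. Form a graph $G_i$ from $G$ by adding, for each $u\ne r$, $w$ parallel edges $ur$ of cost $2^{i+1}-\varepsilon_i\xi_u$. These are the *shortcuts at $u$*. Their costs lie in $[2^i,2^{i+1}]$.

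Let $g(v)\le2w\,2^i$ be the least cost of a $w$-flow from $v$ in $G_i$. Let $g_u(v)$ be the least cost when the shortcuts at $u$ are removed. The *label* of $v\in K$ is

$$B_i(v)=\{u: g_u(v)\ge g(v)+\varepsilon_i\}.$$

Every optimal flow uses a shortcut at each vertex of the label. Hence $|B_i(v)|\le w$, and the label is empty if $d(v,\emptyset)<2^i$.

Call $v$ *good at scale $i$* if some optimal flow uses shortcuts only at $B_i(v)$. In this case, let $Q_i(v)$ be the set of edges of $G$ in that flow. It costs at most $2w\,2^i$ and links $v$ to $B_i(v)$. Labels and goodness can be computed by minimum-cost flows.

**Stage II. Clusters:** Run $h+1$ independent trials of Stage I. Assign each $v\in K$ to the first trial in which it is good at all scales, and take its labels and sets $Q_i(v)$ from that trial. If some vertex is left unassigned, start again.

Two vertices are in the same *level-$i$ cluster* if they have the same trial and the same labels $B_i,\dots,B_h$. Each cluster of level $i<h$ lies in a *parent* cluster of level $i+1$.

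**Stage III. Portals and bundles:** For each level-$i$ cluster $C$, choose a set $P(C)\subseteq C$ such that

$$\text{every } v\in C \text{ is linked to } P(C) \text{ in } Q_i(v)\cup\bigcup_{p\in P(C)}Q_i(p).\tag{3.3}$$

If the common label $B_i$ is empty, as it is for $i=h$, take $P(C)=\emptyset$. The bundle of $C$ is $\bigcup_{p\in P(C)}(Q_i(p)\cup Q_{i+1}(p))$. The bundle of a vertex $v$ is $Q_0(v)$.

### 3.2 Analysis of the Hierarchy

LEMMA 3.3. (SUCCESS PROBABILITY) *An attempt at Stage II succeeds with probability at least $1/2$.*

*Proof.* Fix $v$ and $i$, and break ties between flows by a fixed order. Fix $u$, and condition on all the variables except $\xi_u$.

Let $x$ be the least value of $\xi_u$, if there is one, at which the chosen flow uses a shortcut at $u$. For every larger value, that flow is cheaper by at least $\varepsilon_i$, while $g_u(v)$ is unchanged, so $u\in B_i(v)$. Thus $u$ is used exactly when $\xi_u\ge x$, and it can be used without being in the label only when $\xi_u=x$. Moreover,

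$$\Pr[\xi_u=x]\le\eta\Pr[\xi_u\ge x]+(1-\eta)^\Lambda.$$

The flow uses shortcuts at no more than $w$ vertices. Summing over $u$, we see that $v$ fails to be good with probability at most $\eta w+n(1-\eta)^\Lambda\le1/(2(h+1))$. So $v$ is good at all scales of a trial with probability at least $1/2$. The lemma follows since $n2^{-(h+1)}\le1/2$. ∎

LEMMA 3.4. (FEW PORTALS) *A set $P(C)$ of size $O(wh)$ satisfying (3.3) can be found in expected polynomial time.*

*Proof.* We may assume that the label $B$ is nonempty, so $r\notin C$. Take any $2w$ vertices of $C$, and apply Lemma 3.2 to the union of their sets $Q_i$, with $W=B$. At least half of them are linked to the others in this union.

Consequently, if we add $2w-1$ random vertices that violate (3.3) to $P(C)$, then in expectation at least half of the other violators cease to violate it. With probability at least $1/3$, at least a quarter do, and otherwise we redraw the sample. After $O(h)$ steps fewer than $2w$ violators remain, and we add them all. ∎

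We now come to the main estimate. It says that a cheap subgraph cannot contain many disjoint paths that join different labels.

LEMMA 3.5. (FEW LABEL CHANGES) *Fix a trial and a scale $i$. Suppose $H$ contains $m$ edge-disjoint paths with $2m$ distinct ends in $K\setminus\{r\}$. Suppose that these ends are good at scale $i$ and linked to $W$ in $H$, and that the two ends of each path have different labels at scale $i$. Then $m\le(wh)^{O(1)}\,(|W|+c(H)/2^i)$, up to a constant factor.*

*Proof.* Write $\varepsilon=\varepsilon_i$, $B=B_i$ and $\ell=\varepsilon/(9w^2)$. Discard the paths that cost more than $\ell$. There are at most $c(H)/\ell$ of them. Name the ends of each remaining path $v$ and $\bar v$, so that one of the following holds.

- *Type 1:* $g(v)\ge g(\bar v)+\varepsilon/2$.
- *Type 2:* $|g(v)-g(\bar v)|<\varepsilon/2$, and there is a vertex $u(v)\in B(v)\setminus B(\bar v)$.

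Losing a factor $O(w\Lambda)$, we keep only paths of a single type whose values $g(v)$ lie in a single interval $[\sigma,\sigma+\varepsilon/4)$.

For type 2 we thin the paths once more. Mark each vertex independently with probability $1/w$, and keep a path if $u(v)$ is the only marked vertex of $B(v)$. Some marking keeps at least a $1/(ew)$ fraction of the paths. For two kept paths, $u(v)\in B(v')$ implies $u(v)=u(v')$.

Let $Y$ be the set of ends $v$ of the kept paths.

CLAIM 3.1. *For every $v\in Y$ there is a set $A_v$ that contains an end of every kept path and satisfies $d(v,A_v)\ge\varepsilon/4$.*

*Proof.* For type 1, let $A_v=\{x:g(x)\le\sigma-\varepsilon/4\}$. It contains $\bar v'$ for every $v'\in Y$, while $g(v)\ge\sigma$.

For type 2, let $u=u(v)$ and $A_v=\{x:g_u(x)\le\sigma+3\varepsilon/4\}$. By the thinning, every kept path has an end $x$ with $u\notin B(x)$. Since $x$ is good, $g_u(x)=g(x)\le\sigma+3\varepsilon/4$. On the other hand, $g_u(v)\ge\sigma+\varepsilon$.

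Now apply Lemma 3.1 in $G_i$ for type 1, and in $G_i$ without the shortcuts at $u$ for type 2. Linking $v$ to $A_v$ costs at least $\varepsilon/4$ in that graph, and hence also in $G$. ∎

Fix $v\in Y$, and start with $N_v=\{v\}$. While $d(v,Y\setminus N_v)\le\ell$, take $w$ paths attaining this value, and add their endpoints in $Y$ to $N_v$.

Suppose that this step can be performed $w$ times. Take the union of the $w$ path systems and the kept paths of all the added vertices. It costs at most $(w+w^2)\ell<\varepsilon/4$. Delete any $w-1$ of its edges. One path of each system survives, so $v$ still reaches either $r$ or $w$ distinct added vertices. In the latter case, the kept path of one of these vertices is intact, and $v$ reaches $A_v$. So the union links $v$ to $A_v$, contradicting Claim 3.1.

The process therefore stops with $|N_v-v|\le w(w-1)$ and $d(v,Y\setminus N_v)>\ell$. By Turán's theorem, there is $Y'\subseteq Y$ with $|Y'|\ge|Y|/(2w^2)$ such that $N_v\cap Y'=\{v\}$ for all $v\in Y'$. Then $d(v,Y'-v)>\ell$ for all $v\in Y'$, and Lemma 3.2 gives $|Y'|\le|W|+2c(H)/\ell$. Altogether, $m=O(w^4\Lambda)(|W|+c(H)/\ell)$. Since $\Lambda=O(wh^2)$, the lemma follows. ∎

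THEOREM 3.1. *The hierarchy can be built in expected polynomial time. For some $\beta\ge1$ that is polynomial in $w$ and $h$, it always has the following properties.*

*(a) The bundles of $v\in K$ and of its clusters together contain a $w$-flow from $v$.*

*(b) The bundles of $v$ and of its clusters of level at most $i$ have total cost at most $\beta2^i$.*

*(c) If every vertex of $S\subseteq K$ is linked to $W$ in $H$, then $S$ meets at most $\beta(1+|W|+c(H)/2^i)$ clusters of level $i$.*

*(d) If $\lambda_H(v,r)\ge w$ for all $v\in S$, then the bundles of the vertices of $S$ and of the clusters meeting $S$ have total cost at most $\beta(c(H)+|S|)$.*

*Proof.* The running time follows from Lemmas 3.3 and 3.4.

(a) By (3.3), the bundles of a cluster $C$ and its parent $C'$ link every vertex of $P(C)$ to $P(C')$. Similarly, $v$ is linked to the portals of its level-0 cluster. The portal set at level $h$ is empty, so transitivity links $v$ to $\emptyset$.

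(b) A vertex bundle costs at most $2w$, and a level-$i$ bundle costs $O(w^2h2^i)$.

(c) Fix a trial. Choose one vertex of $S$ from each level-$i$ cluster of this trial that meets $S$, omitting $r$ if it is chosen. Every component of $(V,H)$ that contains a chosen vertex meets $W\cup\{r\}$.

In each component, pair up all but at most one of the chosen vertices by edge-disjoint paths. (A pairing that uses the fewest edges in a spanning tree, counted with multiplicity, has this property.) The two ends of each path have different labels at some scale $i'\ge i$. Now sum Lemma 3.5 over these scales and over the $h+1$ trials.

(d) If $2^i>c(H)$, then all vertices of $S$ have empty labels at scale $i$, and their level-$i$ bundles are empty. For each of the other levels, multiply the bound in (c), with $W=\emptyset$, by $O(w^2h2^i)$. Add $2w|S|$ for the vertex bundles, and enlarge $\beta$ accordingly. ∎

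## 4 Embedding All Pairs

In this section, all costs are at least $1$. Let $h=\lceil\log_2(n+c(E))\rceil$, and choose $\beta$ so that Theorem 3.1 holds for all $w\le k$. For $Z\subseteq E$, let $c_Z$ be the cost function that is zero on $Z$ and equal to $c$ elsewhere. The least $c_Z$-cost of $w$ edge-disjoint $s$-$t$ paths is a pseudometric $\rho_{Z,w}(s,t)$, possibly with infinite values.

We use the sparse covers of Awerbuch and Peleg [1]. For such a pseudometric and any $\Delta>0$, one can find in polynomial time a family of sets of diameter $O(\Delta\log n)$ such that every ball of radius $\Delta$ lies in one of the sets, and every point lies in $O(\log n)$ of them.

### 4.1 Building the Tree

The procedure below hangs junctions of rank $w$ from a node $z$, and gives each vertex of $U$ a home at one of them. Edges that already appear on the root path of $z$ are treated as free.

---

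**Procedure** Attach$(z,U,w,\Delta)$

1. **let** $Z$ be the union of the bundles on the root path of $z$, including that of $z$.
2. **compute** a sparse cover of $(V,\rho_{Z,w})$ for radius $\Delta$. Each $s\in U$ chooses one set that contains its ball of radius $\Delta$.
3. **for** each chosen set:
   - **create** a child $J$ of $z$ with an empty bundle. It is a junction of rank $w$, and its center $r$ is any vertex of the set. Its home set $U_J$ consists of the vertices that chose the set.
   - **hang** below $J$ the hierarchy of Section 3 for $r$, $w$ and the costs $c_Z$, with the edges of $Z$ removed from all bundles. The level-$h$ clusters are children of $J$. Each $v\in K$ becomes a leaf $J[v]$ below its level-0 cluster.
   - **if** $w<k$, then for every level $i$ and every level-$i$ cluster $C$, call Attach$(C,\ U_J\cap C,\ w+1,\ 2\beta2^i)$.

---

The tree $\mathcal T$ starts from a root with an empty bundle. We call Attach$(\text{root},V,1,2^i)$ for $i=0,\dots,h$.

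By Theorem 3.1(a), $\mathcal T$ is a junction embedding. A vertex lies in one cluster of each level, so it is at home at $(h+1)^j$ junctions of rank $j$. Every junction has a home vertex, and every hierarchy has $O(nh)$ nodes. Hence $\mathcal T$ has $O(n^2(h+1)^{k+1})$ nodes and height $O(kh)$.

### 4.2 Analysis of the Distortion

LEMMA 4.1. *There is $\gamma=3^k\,\mathrm{poly}(k,h)$ for which the following holds. Let $J$ be a junction of rank $w$ with center $r$, and let $Z$ be the union of the bundles above it. Let $H\supseteq Z$ and $S\subseteq V$ satisfy $\lambda_H(v,r)\ge w$ for all $v\in S$. Put $M=c_Z(H)+|S|$.*

*Then there is a subtree rooted at $J$, of cost at most $\beta(1+\gamma)^{k-w}M$, with the following property. For every $s\in S\cap U_J$ and every $w\le j\le k$, there is a rank-$j$ junction $J'$, at which $s$ is at home, such that the subtree contains $J'[t]$ for all $t\in S$ with $\lambda_H(s,t)\ge j$.*

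*Proof.* We use downward induction on $w$. First take the paths from $J$ to the leaves $J[v]$, for all $v\in S$. By Theorem 3.1(d) they cost at most $\beta M$. This handles $j=w$, and proves the lemma if $w=k$.

Suppose $w<k$. Let $H^+$ be $H$ together with the bundles just taken, so that $c_Z(H^+)+|S|\le2\beta M$. Apply the Decomposition Lemma to $H^+$ and $S$, and put $M_a=c_Z(H_a)+|S_a|$. By part (i) of that lemma,

$$\sum_aM_a=O(3^k\beta h)\,M.\tag{4.4}$$

Fix a class $S_a$, and let $i=\lceil\log_2M_a\rceil$, which lies in $\{0,\dots,h\}$. By part (ii) and Theorem 3.1(c), the class meets $O(k\beta)$ clusters of level $i$.

Fix one such cluster $C$, and a vertex $v\in S_a\cap C$. Let $Z'$ be the union of the bundles on the root path of $C$. Let $H'$ be the union of $H_a$ and all the bundles on the root path of $J[v]$. Then $H'\supseteq Z'$, and Theorem 3.1(b) gives

$$c_{Z'}(H')\le2^i+\beta2^i\le2\beta2^i.$$

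The bundles on the root path of $J[v]$ contain a $w$-flow from $v$, and they lie in $H^+$. So part (iii) applies, and yields

$$\lambda_{H'}(s,t)\ge\lambda_{H^+}(s,t)\ge w+1\qquad\text{for all }s,t\in S_a.\tag{4.5}$$

In particular, $S_a$ has diameter at most $2\beta2^i$ under $\rho_{Z',w+1}$. This is the radius used in the call to Attach at $C$. Hence each vertex of $S_a\cap C\cap U_J$ chose a set that contains $v$, and these vertices are at home at only $O(\log n)$ of the junctions hanging from $C$.

For each of these junctions, add to $H'$ the cheapest $w+1$ edge-disjoint paths from $v$ to its center. They have $c_{Z'}$-cost $O(\beta2^i\log n)$. All of $S_a$ is now $(w+1)$-edge-connected to this center. We apply the induction hypothesis to the junction, the enlarged subgraph, and the *whole* class $S_a$. The parameter $M$ of this application is $O(\beta h)M_a$.

We have already taken the node $C$, so the resulting subtrees attach to ours. There are $O(k\beta h)$ applications per class. By (4.4), their parameters sum to at most $\gamma M$, where $\gamma=O(3^kk\beta^3h^3)$. The total cost is therefore at most

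$$\beta M+\beta(1+\gamma)^{k-w-1}\gamma M\ \le\ \beta(1+\gamma)^{k-w}M.$$

Finally, let $s\in S\cap U_J$ and $j>w$. Every $t\in S$ with $\lambda_H(s,t)\ge j$ lies in the class $S_a$ of $s$, and by (4.5) it keeps this connectivity in every application made for $S_a$. One of these applications is at a junction where $s$ is at home. It supplies the required $J'$. ∎

Now let $H\subseteq E$ be arbitrary. Consider a component with vertex set $S$ and nonempty edge set $H_S$. Since costs are at least $1$, we have $|S|\le2c(H_S)$.

Let $i=\lceil\log_2c(H_S)\rceil$. In the initial call with radius $2^i$, every vertex of $S$ chose a set that contains all of $S$. So these vertices chose $O(\log n)$ junctions in total. For each of them, add to $H_S$ a shortest path from $S$ to the center, and apply Lemma 4.1 with $M=O(\log n)\,c(H_S)$. The union of these subtrees, over all components, is the subtree $\mathcal T_H$ required by Definition 2.2. We have proved our main theorem.

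THEOREM 4.1. (EMBEDDING THEOREM) *Let $G$ be an undirected graph with edge costs at least $1$, and let $h=\lceil\log_2(n+c(E))\rceil$. Then $G$ has a junction embedding of order $k$ with distortion $2^{O(k^2)}h^{O(k)}$, height $O(kh)$ and $O(n^2(h+1)^{k+1})$ nodes, in which every vertex is at home at $(h+1)^j$ junctions of rank $j$. For fixed $k$, it can be built in expected polynomial time.*

## 5 Semi-Oblivious Survivable Network Design

From now on $k$ is fixed, and the costs are arbitrary nonnegative rationals. We keep only the $k$ cheapest edges between any two vertices, so that $|E|\le kn^2$.

For a budget $B>0$, delete the edges that cost more than $B$, and give each other edge $e$ the cost $\max(1,\,c(e)|E|/B)$. Let $\mathcal T_B$ be the embedding of the resulting graph. It has $h=O(\log n)$ and distortion $\alpha=(\log n)^{O(k)}$. A subgraph of original cost at most $B$ has new cost at most $2|E|$, which gives the following.

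OBSERVATION 5.1. *If $c(H)\le B$, then the subtree of $\mathcal T_B$ that simulates $H$ has cost at most $2\alpha B$ under the original costs.*

A *demand* is a triple $(s,t,j)$ with $s\ne t$ and $1\le j\le\min(k,\lambda_G(s,t))$. A *menu* for it is a list of *options*, each consisting of $j$ edge-disjoint $s$-$t$ paths. To serve a set of demands, we select one option for each and pay for the union.

Let $D$ be the cost of the cheapest option for $(s,t,j)$. Our menu contains this option. If $D>0$, we also consider every power of two $B\in[D,\,kn^2D]$, and every rank-$j$ junction $J$ of $\mathcal T_B$ at which $s$ is at home and $t$ has a leaf. For each of these, we add an option contained in the bundles on the root paths of $J[s]$ and $J[t]$.

THEOREM 5.1. *For fixed $k$, one can compute menus of size $O(\log n)^{k+1}$ in expected polynomial time, such that every set of demands can be served from the menus at cost $(\log n)^{O(k)}\,\mathsf{Opt}$. Given the menus, a deterministic online algorithm also achieves ratio $(\log n)^{O(k)}$.*

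*Proof.* If $\mathsf{Opt}=0$, use the cheapest options. Otherwise, let $B$ be the power of two in $[\mathsf{Opt},2\mathsf{Opt})$. The demands with $D<B/(kn^2)$ use their cheapest options, at total cost at most $B$. Every other demand has $D\le B\le kn^2D$, so its menu includes the options from $\mathcal T_B$. By Observation 5.1, these demands can be served at cost $2\alpha B$.

The online algorithm is the usual greedy rule for covering problems [25]. It maintains a partial payment on each edge. When a demand arrives, let $\theta$ be the least unpaid cost of any of its options. For each option, propose an increase of total amount $\theta$ on the unpaid parts of its edges. Give each edge the largest increase proposed for it. Some option is now fully paid, and we select it.

With menus of size $m$, this step spends at most $m\theta$. At least $\theta$ of it goes to edges of the best offline selection. So we lose at most a further factor of $m$. ∎

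### 5.1 Choices Are Necessary

The next bound uses the nested intervals of the parking permit problem [28].

THEOREM 5.2. *For all integers $m\ge1$ and $b\ge2$, there is a graph on $b^{2m}+1$ vertices in which any menus of size $m$ for $k=2$ lose a factor of at least $b/(m+1)$.*

*Proof.* Take a path of $b^{2m}$ edges of cost zero. For each $i=0,\dots,m$, divide it into blocks of $b^{2i}$ edges, and join the ends of each block by a *level-$i$ link* of cost $b^i$. For each path edge $e$, consider the demand for two paths between its ends. Every option contains a link whose block includes $e$. Mark one such link in each option.

Each demand has a level at which none of its options has a marked link. Hence there are a level $i$ and a level-$i$ block in which at least $b^{2i}/(m+1)$ demands have no marked link of level $i$. These demands have optimum at most $b^i$.

If a selected option has a marked link of level above $i$, we pay at least $b^{i+1}$. Otherwise, the marked links cost at least $b^{-(i-1)}$ per demand covered, and we pay at least $b^{i+1}/(m+1)$. ∎

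Thus a poly-logarithmic ratio requires menus of size $\Omega(\log n/\log\log n)$.

## 6 Set Connectivity with Single Representatives

We are given $q\ge2$ requests $(A_i,A_i',k_i)$, where $A_i,A_i'\subseteq V$ are disjoint and $1\le k_i\le k$. We seek a cheapest subgraph $H$ such that, for each $i$, some $s\in A_i$ and $t\in A_i'$ have $\lambda_H(s,t)\ge k_i$. The case $A_i=\{r\}$, $k_i=2$ is the 2-ECGS problem of [18].

Here and in Section 7, the case $\mathsf{Opt}=0$ can be checked directly. Otherwise, by trying polynomially many powers of two, we may assume that $B\in[\mathsf{Opt},2\mathsf{Opt})$. Let $\mathcal T_B$ have $N=\mathrm{poly}(n)$ nodes and height $\tau=O(\log n)$.

### 6.1 The LP Relaxation and its Rounding

The LP has a variable $x_z\in[0,1]$ for each node $z$. These variables equal $1$ at the root, and do not increase down the tree. We minimize $\sum_zc(z)x_z$, where $c(z)$ is the cost of the node. Each request $i$ has three families of nonnegative masses:

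- masses $y_J$ on the junctions of rank $k_i$, with total $1$;
- masses on the leaves $J[s]$ with $s\in A_i$, with total $y_J$ for each such $J$;
- masses on the leaves $J[t]$ with $t\in A_i'$, again with total $y_J$ for each such $J$.

For each family and each node $z$, the mass at or below $z$ must be at most $x_z$. By Observation 5.1, the LP has value at most $2\alpha B$.

The rounding of Garg, Konjevod and Ravi [14] keeps each non-root node $z$ independently with probability $x_z/x_{\mathrm{parent}(z)}$. A node is *reached* if its whole root path is kept, which has probability $x_z$. We recall the standard estimate.

LEMMA 6.1. *In a tree of height $\tau$, suppose that leaf masses have total $\mu>0$, and that the mass $f(z)$ at or below each node $z$ is at most $x_z$. Then a leaf of positive mass is reached with probability at least $\mu/(\tau+1)$.*

*Proof.* Let $R$ be the sum of $f(l)/x_l$ over the reached leaves $l$. Then $\mathbb E[R]=\mu$. Grouping pairs of leaves by their least common ancestor gives $\mathbb E[R^2]\le\sum_zf(z)^2/x_z\le(\tau+1)\mu$. Now use $\Pr[R>0]\ge\mathbb E[R]^2/\mathbb E[R^2]$. ∎

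One round of our algorithm has two stages.

**Stage I. Picking junctions:** Give each junction $J$ a free child $(J,p)$ of value $p$, for every power of two $p\in[1/(4N),x_J]$. Round this tree, and buy the reached nodes.

**Stage II. Picking representatives:** For each reached $(J,p)$, round the subtree of $J$ twice, independently, with the values $\min(1,x_z/p)$. Buy the reached nodes.

A node lies below at most $k$ junctions, and $p\cdot\min(1,x_z/p)\le x_z$. So the expected cost of a round is $O(k\log N)$ times the LP value.

Fix a request. For each $J$ with $y_J\ge1/(2N)$, round $y_J$ down to a power of two $p_J$, and put mass $p_J$ on $(J,p_J)$. The total mass is at least $1/4$, so Stage I reaches one of these nodes with probability $\Omega(1/\tau)$.

Below that junction, divide each of its two families of leaf masses by $y_J$. Each then has total $1$, and respects the values $\min(1,x_z/p_J)$. So with probability $\Omega(1/\tau^2)$, the first run of Stage II reaches some $J[s]$ with $s\in A_i$, and the second reaches some $J[t]$ with $t\in A_i'$. This satisfies the request. Hence all requests are satisfied after an expected $O(\tau^3\log q)$ rounds.

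THEOREM 6.1. *For fixed $k$, set connectivity with single representatives and edge-connectivity requirements at most $k$ has a randomized $(\log n)^{O(k)}\log q$-approximation algorithm.*

## 7 The Quota Problem

Here we are given a set of demands $(s,t,j)$ and a number $Q$, and seek a cheapest subgraph that satisfies at least $Q$ of the demands. We reduce this to the singly-connected problem on a tree.

Identify the roots of two copies of $\mathcal T_B$, and move the cost of each node to the edge above it. For a demand $(s,t,j)$, consider each rank-$j$ junction $J$ at which $s$ is at home and $t$ has a leaf. Create a pair consisting of $J[s]$ in the first copy and $J[t]$ in the second. Connecting this pair buys both root paths, and so satisfies the demand. Each demand creates at most $m=O(\log n)^k$ pairs.

Suppose that $Q'$ more demands are needed. The optimum satisfies at least $Q'$ of the demands that are still unsatisfied. By Observation 5.1, some $Q'$ of their pairs can be connected at cost $4\alpha B$. The $O(\sqrt{Q'})$-approximation of [15] therefore connects $Q'$ of these pairs at cost $O(\alpha B\sqrt Q)$. This satisfies at least $Q'/m$ new demands, so $O(m\log n)$ repetitions meet the quota.

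THEOREM 7.1. *For fixed $k$, the problem of satisfying $Q$ of a given set of edge-connectivity demands, each with requirement at most $k$, has a randomized $\sqrt Q\,(\log n)^{O(k)}$-approximation algorithm.*

## A Proofs from Section 3

**Proof of Lemma 3.1:** For $y:V\to\mathbb R$, let

$$\mathrm{ex}(y)=\sum_{e=xx'\in E}\big(|y(x)-y(x')|-c(e)\big)_+.$$

By minimum-cost flow duality, $d(v,U)$ is the supremum of $w\,y(v)-\mathrm{ex}(y)$ over all $y$ that vanish on $U\cup\{r\}$. The supremum is attained when it is finite.

Take an optimal $y$ for $d(v,\emptyset)$. By truncation, we may assume that $0\le y\le y(v)$. Let $a\in A$ maximize $y(a)$, and put $y_1=\min(y,y(a))$ and $y_2=y-y_1$. Across each edge, the differences of $y_1$ and $y_2$ have the same sign. Since $c\ge0$, it follows that $\mathrm{ex}(y)\ge\mathrm{ex}(y_1)+\mathrm{ex}(y_2)$.

Now $y_1$ vanishes at $r$, and $y_2$ vanishes on $A\cup\{r\}$. Therefore

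$$d(v,\emptyset)\le\big[w\,y_1(a)-\mathrm{ex}(y_1)\big]+\big[w\,y_2(v)-\mathrm{ex}(y_2)\big]\le d(a,\emptyset)+d(v,A).\qquad∎$$

**Proof of Lemma 3.2:** For each $v$ that is not linked to $Y-v$ in $H$, choose a minimal set $X_v\ni v$ that avoids $(Y-v)\cup\{r\}$ and has $|\delta_H(X_v)|<w$. If two of these sets intersect, then by (2.2) one of their differences contradicts minimality. So they are disjoint. Each of them meets $W$, and this proves the first statement.

Let $T=Y\cup\{r\}$. By the theorem of Lovász and Cherkassky [26, 10], $H$ with unit capacities has a fractional packing of paths between distinct vertices of $T$, in which the paths ending at each $v\in T$ have total weight equal to the minimum cut between $v$ and $T-v$.

If $v$ is linked to $Y-v$, then its paths have weight at least $w$. By the integrality of minimum-cost flows, their weighted cost is at least $d(v,Y-v)$. Each path has two ends, so these values sum to at most $2c(H)$. Hence at most $2c(H)/\ell$ of them exceed $\ell$, which proves the second statement. ∎
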